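# A short proof of the oracle property of group SCAD regression in fixed dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Group SCAD regression selects transcription factors whose effects on gene expression vary over time. Its theoretical justification is the oracle property stated by Wang, Chen and Li (2007). The usual proofs of such properties pass through a convergence rate for the estimator, certify only one local minimizer, or assume that the criterion is convex.

**Results:** We prove the oracle property from a single inequality, obtained by squaring the first-order condition. The setting is that of Wang et al.: fixed dimension, independent and identically distributed observations from a homoscedastic linear regression, a positive definite second-moment matrix, and a tuning parameter with $\lambda_m\to0$ and $\sqrt m\lambda_m\to\infty$. With probability tending to one, least squares on the relevant groups is the only stationary point of the criterion. Sparsity and asymptotic normality follow. The limiting covariance carries a factor $\sigma^2$ that is missing from the original statement.

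**Conclusions:** In this setting the oracle property holds for every local minimizer. Its proof needs no preliminary consistency result, convergence rate, local expansion or convexity condition.

## 1 INTRODUCTION

The influence of a transcription factor (TF) on its target genes can change during a process such as the cell cycle. Wang et al. (2007) described this influence by a spline function of time, so that selecting a TF means selecting a group of regression coefficients. They combined the grouped selection of Yuan and Lin (2006) with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their Theorem 1 states that the resulting gSCAD estimator behaves asymptotically as if the relevant TFs were known. They describe its proof as a generalization of that of Fan and Li.

Earlier proofs of oracle properties follow three main routes. The first starts from a convergence rate. Fan and Li (2001) construct a root-$m$ consistent local solution, where $m$ is the sample size. They then prove a sparsity lemma in a root-$m$ neighborhood and expand the score equation. Huang and Xie (2007) treat the global minimizer of SCAD-penalized least squares. They prove consistency, improve it to a rate by a peeling argument, and then obtain selection and normality.

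The second route starts from the oracle estimator and checks that it is optimal. Local optimality takes only a short expansion, as in Shin and Park (2026), but it says nothing about other local minimizers or about the global one. Kim et al. (2008) establish global optimality for nonsingular designs. Fan et al. (2014) show that the local linear approximation algorithm reaches the oracle estimator from a sufficiently accurate initial estimate.

The third route proves uniqueness. Kim and Kwon (2012) give sufficient conditions for the oracle estimator to be the only local minimizer. Loh and Wainwright (2017) treat all stationary points when the curvature of the loss dominates the concavity of the penalty. Huang et al. (2012) use a condition of this kind in their first oracle theorem for the group minimax concave penalty. Positive definiteness of the design, which is what Wang et al. assume, does not imply such a condition.

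In this article we give a direct argument for a fixed number of coefficients. The first-order condition writes the noise score as a sum of two vectors, one coming from the estimation error and one from the penalty. Squaring this equation gives a budget of order $1/m$, shared among the groups. Any group that is wrongly retained or wrongly shrunk costs at least a constant times $\lambda_m^2$. Since $m\lambda_m^2\to\infty$, there is no such group.

Section 2 gives the model, Section 3 states the theorem, and Section 4 discusses what is simplified and what is borrowed. The complete proof is in the Supplementary Materials at the end of the article.

## 2 REGRESSION MODEL WITH GROUPED COEFFICIENTS

Suppose that $n$ genes are measured at $T$ times, and put $m=nT$. Expand the effect of each of $K$ TFs in a fixed spline basis $B_1,\dots,B_{L+4}$. As in the theorem of Wang et al. (2007), take the overall mean to be zero. The model is then

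$$
y_{ij}=x_{ij}^t\beta^*+\varepsilon_{ij},\qquad \beta^*=(\beta_1^{*t},\dots,\beta_K^{*t})^t, \tag{1}
$$

where the $k$th group of $x_{ij}$ has entries $B_l(t_j)X_{ik}$, and $X_{ik}$ is the binding score of TF $k$ at gene $i$. In matrix form, $y=X\beta^*+\varepsilon$. The spline structure plays no part in the proof.

The number of groups, their sizes and $\beta^*$ are fixed, with $\beta_k^*\ne0$ for $k\le s$ and $\beta_k^*=0$ for $k>s$. For a vector $u$, we write $u_k$ for its $k$th group, $u(1)$ for its first $s$ groups and $u(2)$ for the rest. For a square matrix $A$, the block belonging to the first $s$ groups is $A(1)$. Norms are Euclidean.

The $m$ pairs $(x_{ij},\varepsilon_{ij})$ are independent copies of a pair $(x,\varepsilon_0)$ for which $\Sigma=E(xx^t)$ is finite and

$$
E(\varepsilon_0x)=0,\qquad E(\varepsilon_0^2xx^t)=\sigma^2\Sigma. \tag{2}
$$

Condition (2) holds whenever the error has mean zero and variance $\sigma^2$ given the covariates, which is how we read the error assumption of Wang et al. Unconditional moments alone would not suffice: if $\varepsilon_0=x$ is a random sign, the data follow a noiseless model with coefficient $\beta^*+1$.

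## 3 VARIABLE SELECTION BY GROUP SCAD

### 3.1 The penalized loss and its stationary points

After division by $m$, the gSCAD criterion is

$$
Q(b)=\frac1m\|y-Xb\|^2+\sum_{k=1}^K p_\lambda(\|b_k\|). \tag{3}
$$

Here $\lambda=\lambda_m>0$, the constant $a>2$ is fixed, and the SCAD penalty is the continuous function with $p_\lambda(0)=0$ and

$$
p_\lambda'(r)=\min\Big\{\lambda,\ \frac{(a\lambda-r)_+}{a-1}\Big\},\qquad r>0.
$$

Thus $p_\lambda'$ lies in $[0,\lambda]$, equals $\lambda$ on $(0,\lambda]$, and vanishes on $[a\lambda,\infty)$.

We call $b$ *stationary* if the vector $v=X^t(y-Xb)/m$ satisfies, for every $k$,

$$
v_k=\frac{p_\lambda'(\|b_k\|)}{2}\,\frac{b_k}{\|b_k\|}\quad\text{if } b_k\ne0,
\qquad
\|v_k\|\le\frac\lambda2\quad\text{if } b_k=0. \tag{4}
$$

Every local minimizer of $Q$ is stationary. For a nonzero group, (4) says that the gradient in that group vanishes. For a zero group, the one-sided derivative along a unit vector $u$ is $\lambda-2u^tv_k$, and it must be nonnegative for every $u$.

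### 3.2 Oracle property of gSCAD

The *oracle estimator* is the least squares estimator under the constraint $b(2)=0$. Following Fan and Li (2001), we take $\Omega$ to be the block-diagonal Hessian of $\sum_{k\le s}p_\lambda(\|b_k\|)$ at $\beta^*(1)$. It exists and is zero as soon as $a\lambda<\min_{k\le s}\|\beta_k^*\|$.

**THEOREM 1.** *In the model of Section 2, assume that $\Sigma$ is positive definite, $\lambda_m\to0$ and $\sqrt m\lambda_m\to\infty$. With probability tending to one, the oracle estimator is the only stationary point of $Q$, and it is the global minimizer. Consequently, let $\hat\beta$ be any estimator that is a stationary point, for example a local or global minimizer, whenever $X^tX$ is nonsingular. Then*

1. *$\hat\beta(2)=0$ with probability tending to one;*
2. *$\sqrt m\,\{\Sigma(1)+\Omega\}\{\hat\beta(1)-\beta^*(1)\}\to N\big(0,\sigma^2\Sigma(1)\big)$ in distribution.*

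The proof is in the Supplementary Materials. Parts 1 and 2 are the two assertions of Wang et al. (2007). Their statement does not specify a local minimizer, and Theorem 1 covers every choice. They print the limit as $N(0,\Sigma(1))$, which is correct when $\sigma^2=1$ and otherwise needs the factor shown here. The asymptotic covariance of $\hat\beta(1)$ is therefore $\sigma^2\Sigma(1)^{-1}/m$.

## 4 CONCLUSIONS AND DISCUSSION

The proof consists of one inequality, (6), and a lower bound for its summands in two cases. It omits the consistency and rate arguments of the first route described in Section 1. It also omits the optimality check of the second route, because a minimizer exists and only one point can be stationary. The probabilistic input is the law of large numbers and the central limit theorem for two sample averages that do not involve the estimator.

Avoiding the curvature condition of the third route matters in the motivating application. For criterion (3), that condition asks the smallest eigenvalue of the design matrix $X^tX/m$ to exceed $1/\{2(a-1)\}$, which is $1/5.4$ at the usual value $a=3.7$. Take six normalized B-splines and binding scores in $[0,1]$. Then $\|x_{ij}\|^2\le K$ in dimension $6K$, so the smallest eigenvalue is at most $1/6$ and the condition fails.

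Several ingredients are borrowed. The observation that a small nonzero coefficient forces a penalty slope of size $\lambda$ underlies the sparsity lemma of Fan and Li (2001). The projected noise that serves as our budget appears in the consistency proof of Huang and Xie (2007). Using the sign of the penalty gradient on irrelevant coordinates is standard in Lasso theory (e.g. Ye and Zhang, 2010). Squaring a first-order equation is the classical way to show that the resolvent of a monotone operator is nonexpansive (Minty, 1962). Our contribution is to apply this last device group by group to a penalty whose gradient is not monotone. We claim no priority for uniqueness of the local minimizer as such, which was studied by Kim and Kwon (2012).

Like the original theorem, Theorem 1 concerns a fixed basis and a fixed coefficient vector. It does not assert that cross-validation produces a tuning parameter with the required rates, or that a particular numerical algorithm ends at a stationary point.

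## SUPPLEMENTARY MATERIALS

### Proof of Theorem 1

Put $G=X^tX/m$ and $\xi=X^t\varepsilon/m$. By the law of large numbers, the central limit theorem and (2),

$$
G\to\Sigma\ \text{ in probability},\qquad \sqrt m\,\xi\to N(0,\sigma^2\Sigma)\ \text{ in distribution}. \tag{5}
$$

Fix $c\in(0,1)$ such that the eigenvalues of $\Sigma$ lie in $(c,1/c)$. By (5) and the assumptions on $\lambda$, the following three conditions hold with probability tending to one:

$$
cI\preceq G\preceq c^{-1}I,\qquad \|\xi\|<\frac{c\lambda}{2},\qquad \|\beta_k^*\|\ge\Big(a+\frac2c\Big)\lambda\ \text{ for } k\le s.
$$

We work on this event.

Let $b$ be any stationary point, let $v$ be as in (4), and put $\delta=b-\beta^*$. Since $y-Xb=\varepsilon-X\delta$, we have $\xi=G\delta+v$. Squaring this equation in the norm defined by $G^{-1}$ gives

$$
\frac{c\lambda^2}{4}>\xi^tG^{-1}\xi=\delta^tG\delta+2\delta^tv+v^tG^{-1}v\ \ge\ \sum_{k=1}^K D_k, \tag{6}
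$$

where $D_k=c\|\delta_k\|^2+2\delta_k^tv_k+c\|v_k\|^2$.

Call group $k$ *correct* if $k>s$ and $b_k=0$, or if $k\le s$ and $v_k=0$. A correct group has $\delta_k^tv_k=0$, so $D_k\ge0$. An incorrect group has $D_k\ge c\lambda^2/4$, as (4) shows in each of the two cases.

* **$k>s$ and $b_k\neq0$.** Here $\delta_k=b_k$, so $\delta_k^tv_k\ge0$. Either $\|\delta_k\|>\lambda$, or else $\|v_k\|=\lambda/2$. In both cases $D_k\ge c\lambda^2/4$.
* **$k\le s$ and $v_k\neq0$.** Here $\|b_k\|<a\lambda$, so $\|\delta_k\|>2\lambda/c$. Since $\|v_k\|\le\lambda/2$, we get $D_k\ge\|\delta_k\|(c\|\delta_k\|-\lambda)>2\lambda^2/c>c\lambda^2/4$.

By (6), every group is therefore correct. That is, $b(2)=0$ and $v(1)=0$. These are the normal equations of the oracle estimator, and by $\xi=G\delta+v$ their only solution is

$$
b(2)=0,\qquad b(1)-\beta^*(1)=G(1)^{-1}\xi(1). \tag{7}
$$

Since $G$ is positive definite, $Q$ is continuous and tends to infinity with $\|b\|$. It therefore has a global minimizer, which is stationary and hence equals (7). This proves the first assertion and part 1.

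Finally, $\Omega=0$ on our event, so (7) gives

$$
\sqrt m\,\{\Sigma(1)+\Omega\}\{\hat\beta(1)-\beta^*(1)\}=\Sigma(1)G(1)^{-1}\sqrt m\,\xi(1).
$$

By (5) and Slutsky's theorem, the right-hand side converges in distribution to $N(0,\sigma^2\Sigma(1))$. This proves part 2. ∎

## REFERENCES

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.*, **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *Ann. Stat.*, **42**, 819–849.

Huang, J., Breheny, P. and Ma, S. (2012) A selective review of group selection in high-dimensional models. *Stat. Sci.*, **27**, 481–499.

Huang, J. and Xie, H. (2007) Asymptotic oracle properties of SCAD-penalized least squares estimators. *IMS Lecture Notes Monogr. Ser.*, **55**, 149–166.

Kim, Y., Choi, H. and Oh, H.-S. (2008) Smoothly clipped absolute deviation on high dimensions. *J. Am. Stat. Assoc.*, **103**, 1665–1673.

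Kim, Y. and Kwon, S. (2012) Global optimality of nonconvex penalized estimators. *Biometrika*, **99**, 315–325.

Loh, P.-L. and Wainwright, M.J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *Ann. Stat.*, **45**, 2455–2482.

Minty, G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**, 341–346.

Shin, W. and Park, S. (2026) Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Wang, L., Chen, G. and Li, H. (2007) Group SCAD regression analysis for microarray time course gene expression data. *Bioinformatics*, **23**, 1486–1494.

Ye, F. and Zhang, C.-H. (2010) Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.*, **11**, 3519–3540.

Yuan, M. and Lin, Y. (2006) Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, **68**, 49–67.
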